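# Adversarial Low-Rank Latent Bandits without Hott Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $n$ rounds, a learner shows $d$ out of $L$ items to one of $K$ users and observes their rewards. It competes with the best fixed item of every user. For time-varying rewards with a hott topics structure, the manuscript *Stochastic Low-Rank Latent Bandits* states a regret bound of $O(dL^{1/4}n^{3/4}\log^{1/4}n)$. With the same actions and feedback, we prove the bound

$$\sqrt{Kn}+\min\{\sqrt{Ln},\,L^2\}$$

up to a factor polynomial in $d$ and $\log n$. We assume only that the reward vectors have rank at most $d$, and we allow an adaptive adversary. For fixed $d$, the bound is optimal up to logarithms whenever $L\le K$, $n\le K^2L$, or $n\ge L^4/K$.

## 1 Introduction

A recommender that has no features can run a separate bandit algorithm for each user. Its regret then grows as $\sqrt{KLn}$. Latent structure should let users share the cost of learning about items, even when their preferences change.

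*Stochastic Low-Rank Latent Bandits* (Anonymous), which we call the source, studies this question under the hott topics assumption. That assumption places every user's best item in one set of $d$ items. We strengthen Theorem 1 of the source in three ways.

1. **The rate.** Our regret is at most of order $\sqrt{(K+L)n}$. For long horizons it is of order $\sqrt{Kn}$, and the catalogue contributes only an additive term.
2. **The structure.** Low rank suffices. Even at rank two, all users may then have different best items, so finding a small set of good items cannot solve the problem.
3. **The adversary.** Users and rewards may depend on the learner's past actions. The best items are chosen in hindsight.

The main difficulty is that $d$ coordinates of a vector in a $d$-dimensional subspace usually satisfy no linear relation. The learner is therefore one observation short of seeing the dependencies between items. We handle the missing dimension by grouping items into nested cells, each of which is approximately $(d-1)$-dimensional. A shared *column learner* builds these cells from estimates of determinants. A *row learner* for each user then estimates all $L$ rewards from $d$ observations, with a variance that is only polylogarithmic in $L$.

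### 1.1 Notation and Learning Setting

Write $[n]=\{1,\dots,n\}$. The learner knows $K,L,n$ and $d$, where $2\le d\le L$. Round $t$ proceeds as follows.

- Knowing the past, the adversary chooses a user $i_t\in[K]$ and a vector $r_t\in[0,1]^L$.
- The learner sees $i_t$ and chooses a *slate* $(j_{t,1},\dots,j_{t,d})\in[L]^d$. Repetitions are allowed.
- The learner observes and earns $r_t(j_{t,1}),\dots,r_t(j_{t,d})$.

Feedback is exact, as in the non-stochastic model of the source's Section 3, where $r_t=R_t(i_t,:)$. Let $j^*(i)$ maximize $\sum_{t:i_t=i}r_t(j)$. The regret is

$$R(n)=\mathbb E\sum_{t=1}^n\Big(d\,r_t(j^*(i_t))-\sum_{k=1}^d r_t(j_{t,k})\Big).$$

**Assumption 1 (Low Rank).** *Almost surely, $r_1,\dots,r_n$ span a space of dimension at most $d$.*

The source assumes that every item is a time-independent combination of $d$ fixed items, with nonnegative coefficients of sum at most one. This implies Assumption 1.

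For a tuple $J$ of items, $r_t(J)$ denotes the corresponding subvector of $r_t$, and $A_J$ denotes the corresponding rows of a matrix $A$.

**Observation 1.** *There are $J^\circ\in[L]^d$ and $A\in[-1,1]^{L\times d}$ such that $r_t=A\theta_t$ for all $t$, where $\theta_t=r_t(J^\circ)\in[0,1]^d$. Moreover, $|\det A_J|\le1$ for every slate $J$.*

*Proof.* Take an $L\times d$ matrix of rank $d$ whose column space contains every $r_t$. Let $J^\circ$ index a $d\times d$ submatrix of largest absolute determinant. Multiply on the right by the inverse of this submatrix, and apply Cramer's rule. ∎

The notation $\tilde O$ hides a factor $(d\ln 2n)^c$ for an absolute constant $c$. We assume $n\ge4(K+L)$, since otherwise the trivial bound $dn$ implies our result.

### 1.2 Related Works

Maillard and Mannor (2014) introduced latent bandits, in which users belong to a few clusters with identical rewards. Lee et al. (2023) obtained regret of order $\sqrt{(K+L)n}$ for a constant number of clusters. Lu and Zhang (2026) made the dependence on the number of clusters optimal. Jain and Pal (2022) obtain exponent $2/3$ in the horizon for incoherent low-rank matrices, and exponent $1/2$ at rank one. Baby and Pal (2024) give gap-dependent bounds under hott topics. These works allow noisy feedback, but they require a fixed mean reward matrix.

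Azizi et al. (2022) and Khodak et al. (2023) allow adversarial rewards when users arrive one after another and share a few good items. The adversarial bound of Azizi et al. contains a term of order $(L/K)^{1/3}n$. Hazan et al. (2016) work under our Assumption 1 and obtain regret $O(d\sqrt n)$, for a single user who observes all $L$ rewards. We know of no earlier $\sqrt{(K+L)n}$ bound under Assumption 1 with partial feedback.

We borrow several ideas:

- The division into column and row learners comes from the source.
- Determinants were used in low-rank bandits by Kveton et al. (2017).
- Barycentric spanners and the swap procedure that finds them are due to Awerbuch and Kleinberg (2008).
- Lemma 4 adapts the eluder argument of Russo and Van Roy (2013).
- Our reward estimator draws on chaining (Cesa-Bianchi et al., 2017) and multi-point feedback (Agarwal et al., 2010).
- The row update uses implicit exploration (Neu, 2015), a hybrid regularizer (Bubeck et al., 2018), and a bonus for small probabilities (Foster et al., 2020; Zimmert and Lattimore, 2022).

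## 2 Algorithm

Set

$$b=2^{12},\quad H=\lceil\log_{b^2}L\rceil,\quad \delta_\ell=b^{-\ell},\quad T=4nb^H,\quad W=T^{d+1},$$

$$D=\lceil10d\ln W\rceil,\quad \Gamma=2\cdot10^4D^2,\quad \kappa=\sqrt{1+4D},\quad \Pi=(H+d)L.$$

Then $H,D,\Gamma,\kappa=\tilde O(1)$. Let $\eta=\sqrt{K/n}$, and choose one of two tunings.

- If $L\le K$ or $n\le L^3$, set $\chi=0$, $\gamma=\sqrt{L/n}$ and $\tau=1$.
- Otherwise, set $\chi=1$, $\gamma=L^2/n$ and $\tau=\sqrt{n/K}/L$.

In both cases $\gamma\le1/2$ and $\tau\ge1$. All ties are broken by fixed rules.

**Charts.** A *chart* consists of nested partitions $\mathcal P_0,\dots,\mathcal P_H$ of $[L]$ with $|\mathcal P_\ell|\le b^{2\ell}$, and a feature $x^u_j\in\mathbb R^{d-1}$ for each cell $u$ and item $j\in u$. Cells at different levels are regarded as distinct. Level $0$ has one cell, with zero features. Level $H$ consists of singletons, each with feature $(1,0,\dots,0)$.

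The chart is *accurate* in round $t$ if, for every $\ell$ and $u\in\mathcal P_\ell$, some $\phi\in\mathbb R^{d-1}$ satisfies

$$|r_t(j)-\langle x_j^u,\phi\rangle|\le\kappa\delta_\ell\qquad\text{for all }j\in u.$$

This condition always holds at levels $0$ and $H$.

The column learner maintains a chart and a list of slates called *probes*. Each probe has its own number in $[\Pi]$, which it keeps while it is on the list.

---

**for** $t=1,\dots,n$ **do**

1. Observe $i_t$ and obtain the current chart.
2. With probability $\gamma$, draw a uniform number from $[\Pi]$ and play its probe. Play any slate if the number is unused.
3. Otherwise, let the row learner of $i_t$ choose the slate.
4. Update the row learner of $i_t$, and then the column learner.

---

### 2.1 The Column Learner

Let $\psi(x)=\min\{1,\max\{0,|x|-1\}\}$.

**Stages.** Time is divided into stages. During a stage the partitions are fixed. Each cell $u$ at a level $1\le\ell<H$ has a fixed *base* $C_u$, which is a tuple of at most $d-1$ items.

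For each $j\in u$ there is a *fitting probe* $(j,C_u)$, padded to length $d$. Its loss at $x$ is

$$\sum_t\psi\Big(\frac{r_t(j)-\langle x,r_t(C_u)\rangle}{\delta_\ell}\Big).$$

The sum is over the rounds of the current stage in which this probe has been played. The feature $x_j^u$ minimizes the loss subject to $\|x\|_\infty\le T^d$, and is padded with zeros.

**Search periods.** A search period consists of at most $d$ stages. All levels below $H$ have the single cell $[L]$, and they share a base $C$ that is initially empty. When the minimum loss of a fitting probe exceeds $2D\Gamma$, its item $j$ is appended to $C$ and the stage ends. The period is *complete* when $|C|=d$.

A search period also has at most $dL+1$ *query probes*, fixed at its start. When the period is complete, the learner computes for each query $J$

$$\mathcal L_J(\lambda)=\sum_t\psi(\langle\lambda,r_t(J)\rangle),\qquad Z_J=\int_{\{\lambda\in\mathbb R^d:\ \mathcal L_J(\lambda)\le D\Gamma\}}e^{-\mathcal L_J(\lambda)/\Gamma}\,d\lambda .$$

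This sum is over the rounds of the period in which that probe was played.

**Building the final partitions.** The learner keeps a reference slate $F=(f_1,\dots,f_d)$ and includes it in every batch of queries. The *ratio* of a query $J$ is $Z_F/Z_J$, with $1/\infty=0$. Each batch uses a new search period. The learner follows these steps until the game ends.

1. Run a search period without queries, and let $F$ be its final base.
2. Query all slates obtained from $F$ by replacing one entry. If some ratio exceeds $4$, make that slate the new $F$ and repeat. Otherwise freeze $F$. Let $\hat\sigma_j$ be the larger of the ratios for replacing $f_{d-1}$ by $j$ and for replacing $f_d$ by $j$.
3. For $\ell=1,\dots,H-1$, split all cells of level $\ell-1$ in parallel, as follows.
   - In each cell, choose an unassigned item $z$ with the largest $\hat\sigma_z$.
   - Query $(f_1,\dots,f_{d-2},z,j)$ for all unassigned $j$ in the cell.
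   - The items whose ratio is at most $\delta_\ell\hat\sigma_j\hat\sigma_z/64$ form a child, with center $z$ and base $(f_1,\dots,f_{d-2},z)$.
   - Repeat until all items are assigned.
4. Use the resulting partitions and bases in a final stage that lasts until round $n$.

If a step is undefined, or a cell would receive more than $b^2$ children, the learner keeps its current chart for the rest of the game.

### 2.2 The Row Learners

Each user has a distribution in

$$\Omega=\Big\{p\in\mathbb R^L:\ \sum_jp(j)=1,\ p(j)\ge\frac1{nL}\text{ for all }j\Big\},$$

which is initially uniform. Let $p=p_t$ be the distribution of the current user. Set

$$G=\lceil\log_2(2nL)\rceil,\quad \epsilon=\frac1{2(H+1)},\quad \zeta=\frac{\epsilon}{4dG^2},\quad \omega=\frac{4d^2H}{\zeta},\quad \beta=2\omega\tau D,\quad M_\ell=2d^2\kappa\delta_{\ell-1}.$$

**Spanners.** Every nonempty subset of a cell $u$ contains a *spanner*. This is a set $B$ with $1\le|B|\le d-1$ such that every item $j$ of the subset satisfies

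$$x_j^u=\sum_{a\in B}\alpha_a^B(j)\,x_a^u,\qquad |\alpha^B_a(j)|\le1.$$

To obtain one, choose a basis of maximum volume in the span of the features. If all features vanish, choose any one item and use coefficient zero. Write $h_B(j)=\sum_{a\in B}\alpha_a^B(j)r_t(a)$.

**Peeling.** The learner should not play any item much more often than $p$ prescribes. It therefore draws spanners from distributions constructed in $G$ passes.

A pass starts from a measure $\mu_0\le p$ and processes the levels $\ell=0,\dots,H$ in order. In each cell $u\in\mathcal P_\ell$ with $\mu_\ell(u)>0$, it does the following.

- Take a spanner of the current support in $u$, and remove mass from its items at equal rates.
- Choose a new spanner whenever an item runs out of mass.
- Stop when the total mass removed is $\epsilon\mu_\ell(u)$.

Call the remaining measure $\mu_{\ell+1}$.

In pass $k$, let $\nu_{k,u}$ be the distribution on the spanners of $u$ that weights each one by the mass it removed. Let $p^k=\mu_{H+1}$. The first pass starts from $p$, and pass $k+1$ starts from $p-p^1-\dots-p^k$.

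Each pass keeps a fraction $(1-\epsilon)^{H+1}\ge1/2$ of its input. After $G$ passes, at most $1/(2nL)$ of the mass is left over. Hence each item $j$ has an index $k(j)$ with

$$p^{k(j)}(j)\ge \frac{p(j)}{2G}.\tag{1}$$

A *group of level $\ell$* is a nonempty set $\{j\in u:k(j)=k\}$ with $u\in\mathcal P_\ell$.

**Choosing the slate.** With probability $\zeta$, the row learner runs a *test*. It draws $\ell$ uniformly from $[H]$, and then a group $S$ of level $\ell$ with probability $p(S)$. Let $k$ and $u$ be the pass and cell of $S$, and let $u'$ be the parent of $u$.

The learner draws $B\sim\nu_{k,u}$ and $B'\sim\nu_{k,u'}$ independently, and draws $a$ uniformly from $B$. It places each item of $\{a\}\cup B'$ in the slate once. This takes at most $d$ positions. For $j\in S$ it computes

$$X(j)=|B|\,\alpha_a^B(j)\big(r_t(a)-h_{B'}(a)\big)+\sum_{a'\in B}\alpha_{a'}^B(j)h_{B'}(a')-h_{B'}(j).\tag{2}$$

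This formula uses only observed rewards. All its terms are defined, because supports shrink during a pass: $B$ spans $S$, and $B'$ spans $S\cup B$.

Let $m(j)$ be the probability that the row learner, when called, places $j$ in the slate through a test. Lemma 5 shows that $m\le p$. Whether or not a test is run, all empty positions are filled with an item drawn independently from $(dp-m)/(d-\|m\|_1)$. The expected number of copies of item $j$ is then exactly $dp(j)$.

**Updating.** A given group $S$ of level $\ell$ is tested in round $t$ with probability $Q(S)=(1-\gamma)\zeta p(S)/H$. Let $\bar X(j)$ be $X(j)$ clipped to $[-M_\ell,M_\ell]$. For $j$ in the tested group, set

$$\hat v_t(j)=\frac{M_\ell-\bar X(j)}{Q(S)+2\eta M_\ell},\qquad \hat e_t(j)=\frac{\bar X(j)-X(j)}{Q(S)}.$$

Both are zero for all other items, and in rounds without a test. Let $\hat g_t=\hat v_t+\chi\hat e_t$.

For each user $i$, let $\rho_i(j)$ be the running maximum of $1/p_t(j)$ over that user's visits, starting from zero. Let $o_t(j)$ be $\chi\beta$ times the increase of $\rho_{i_t}(j)$ in round $t$. The user's next distribution is

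$$p^+=\arg\min_{p'\in\Omega}\ \langle p',\hat g_t-o_t\rangle+\mathcal D(p',p_t),\tag{3}$$

where $\mathcal D$ is the Bregman divergence of

$$\frac1\eta\sum_jp(j)\ln p(j)-8\chi\beta\sum_j\ln p(j).$$

## 3 Analysis

Let $q_i\in\Omega$ put mass $1/(nL)$ on every item and the remaining mass on $j^*(i)$. The expected reward in round $t$ is at least $(1-\gamma)d\langle p_t,r_t\rangle$. Therefore

$$R(n)\le d\gamma n+d+dR_r(n),\qquad R_r(n)=\mathbb E\sum_t\langle q_{i_t}-p_t,r_t\rangle.\tag{4}$$

Let $n_{\rm bad}$ be the number of rounds with an inaccurate chart. We will prove that $\mathbb E\,n_{\rm bad}=\tilde O(L/\gamma)$, and then bound $R_r(n)$ in terms of $\mathbb E\,n_{\rm bad}$. Together these bounds give our main result.

**Theorem 1.** *There is an absolute constant $c$ such that, against every adaptive adversary satisfying Assumption 1,*

$$R(n)\le(d\ln 2n)^c\Big(\sqrt{Kn}+\min\{\sqrt{Ln},\,L^2\}\Big).$$

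### 3.1 Bounding Column Error

For an interval $I$ of rounds, a probe number $\pi$ and $w\in\mathbb R^d$, define

$$N_I(w)=\frac\gamma\Pi\sum_{t\in I}\psi(\langle w,\theta_t\rangle),\qquad \hat N_{I,\pi}(w)=\sum_{t\in I}\mathbb 1\{\pi\text{ is drawn in round }t\}\,\psi(\langle w,\theta_t\rangle).$$

The loss of a fitting probe at a feasible $x$ equals $\hat N_{I,\pi}(w)$, where $I$ is the elapsed part of the stage and

$$w=\frac{A_j-A_{C_u}^\top x}{\delta_\ell},\qquad \|w\|_\infty\le \frac{dT^d}{\delta_H}\le W.\tag{5}$$

**Lemma 1.** *With probability at least $1-1/n$, for all $I$, $\pi$ and $\|w\|_\infty\le W$,*

$$|\hat N_{I,\pi}(w)-N_I(w)|\le\frac{N_I(w)}{100D}+\frac{\Gamma}{100}.\tag{6}$$

*Proof.* Fix $I,\pi,w$ and a candidate for $J^\circ$. Then $r_t(J^\circ)$ is determined before the draw in round $t$. Each summand $Y$ of $\hat N$ lies in $[0,1]$, and its conditional mean $\bar Y$ is the corresponding summand of $N$. For $0<s\le1$, the conditional expectation of $e^{\pm sY}$ is at most $e^{(\pm s+s^2)\bar Y}$. Markov's inequality gives

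$$|\hat N-N|\le sN+D/s$$

except with probability $2e^{-D}$. Take $s=1/(100D)$.

Now take a union bound over $I,\pi,J^\circ$ and a grid of spacing $1/(nd)$ in $[-W,W]^d$. The failure probability is at most $1/n$, because

$$2n^3\,\Pi\,L^d(3ndW)^d\le W^{4d}\le e^D.$$

Rounding $w$ to the grid changes each of $N$ and $\hat N$ by at most one. Finally, $100D^2+3\le\Gamma/100$. ∎

Call this event $\mathcal E$. The next lemma shows that ratios estimate determinants, although different queries are played in different rounds.

**Lemma 2.** *On $\mathcal E$, every complete search period has the following properties.*

*(a) Its final base satisfies $|\det A_C|\ge W^{-d}$.*

*(b) If $A_F$ is nonsingular, the ratio of every query $J$ is within a factor $2$ of $|\det A_J|/|\det A_F|$.*

*Proof.* Write $C=(c_1,\dots,c_d)$, and let $I$ be the period. Fix $\lambda\ne0$, and choose $a$ to maximize $|\lambda_a|T^a$. Then

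$$|\lambda_a|\ge T^{-d}\|\lambda\|_\infty,\qquad |\lambda_k/\lambda_a|\le T^d\ \text{ for }k<a,\qquad \sum_{k>a}|\lambda_k/\lambda_a|\le\frac1{T-1}\le\frac{\delta_H}2.$$

Consider the fitting probe that appended $c_a$. Let $w'$ be its vector (5) at $x=(-\lambda_k/\lambda_a)_{k<a}$. Its loss at $x$ exceeded $2D\Gamma$. Applying (6) to that stage gives $N_I(w')\ge1.9D\Gamma$.

If $\psi(\langle w',\theta_t\rangle)>0$, the residual of this fit exceeds $\delta_H$ in absolute value. In every such round,

$$|\langle A_C^\top\lambda,\theta_t\rangle|=|\langle\lambda,r_t(C)\rangle|\ge\frac{|\lambda_a|\delta_H}2\ge\frac{2d\|\lambda\|_\infty}{W}.\tag{7}$$

At least one such round exists, and $\|\theta_t\|_2\le\sqrt d$. Thus $\|A_C^\top\lambda\|_2\ge\|\lambda\|_2/W$ for all $\lambda$, which proves (a).

Now let $\|w\|_\infty=W$, and write $w=A_C^\top\lambda$. Then $\|\lambda\|_\infty\ge W/d$. By (7), $\psi(\langle w,\theta_t\rangle)=1$ whenever $\psi(\langle w',\theta_t\rangle)>0$. Hence $N_I(w)\ge1.9D\Gamma$.

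Fix a query $J$ with number $\pi$, and abbreviate $N=N_I$ and $\hat N=\hat N_{I,\pi}$. By (6), $\hat N>D\Gamma$ on the boundary of $[-W,W]^d$. Since $\hat N$ is nondecreasing along rays from the origin, the set $\{\hat N\le D\Gamma\}$ lies inside this box. Define

$$Z=\int_{[-W,W]^d}e^{-N(w)/\Gamma}dw,\qquad \hat Z=\int_{\{\hat N\le D\Gamma\}}e^{-\hat N(w)/\Gamma}dw.$$

At each point of the box where $\min\{N,\hat N\}\le D\Gamma$, (6) gives $|\hat N-N|\le0.03\Gamma$. Consequently, the points with $\hat N>D\Gamma$ contribute at most $(2W)^de^{1-D}$ to $Z$. This is at most $Z/10$, since $N$ vanishes on $[-1/d,1/d]^d$. Therefore

$$0.9e^{-0.03}Z\le\hat Z\le e^{0.03}Z.$$

We have $\mathcal L_J(\lambda)=\hat N(A_J^\top\lambda)$. If $A_J$ is nonsingular, a change of variables gives $Z_J=\hat Z/|\det A_J|$. If it is singular, $\mathcal L_J$ vanishes on a tube around a line, so $Z_J=\infty$. Since $Z$ is the same for all queries, (b) follows. ∎

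**Lemma 3.** *On $\mathcal E$, the construction is well defined and gives each cell at most $b^2$ children. It uses at most $D+2+Hb^2$ search periods. If the final stage is reached, all its fitting probes have minimum loss zero.*

*Proof.* By Lemma 2, $|\det A_F|$ starts at $W^{-d}$ or more, and each swap at least doubles it. It never exceeds one, so there are at most $d\log_2W\le D$ swaps.

Once $F$ is frozen, write $A_j=\sum_a\xi_{ja}A_{f_a}$. Cramer's rule and Lemma 2 give $|\xi_{ja}|\le8$. Define

$$y_j=(\xi_{j,d-1},\xi_{j,d}),\qquad \sigma_j=\|y_j\|_\infty,\qquad \Delta(j,z)=|\det(y_j,y_z)|.$$

Then $\hat\sigma_j$ is within a factor $2$ of $\sigma_j$. The ratio queried in step 3 is within a factor $2$ of $\Delta(j,z)$. Hence

$$\begin{aligned}
\Delta(j,z)&\le\delta_\ell\sigma_j\sigma_z/8&&\text{if }j\text{ joins the child of }z,\\
\Delta(j,z)&>\delta_\ell\sigma_j\sigma_z/512&&\text{if }j\text{ remains unassigned.}
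\end{aligned}\tag{8}$$

Each center joins its own child, and items with $y_j=0$ join the first child.

Regard each nonzero $y_j$ as a direction modulo $\pi$. The sine of the angle between $y_j$ and $y_z$ lies between $\Delta(j,z)/(2\sigma_j\sigma_z)$ and $\Delta(j,z)/(\sigma_j\sigma_z)$. By (8), the directions in a cell of level $\ell-1$ lie in an arc of length at most $\pi\delta_{\ell-1}$. This also holds at the root. The centers of its children are separated by angles greater than $\delta_\ell/1024$. There are therefore at most $1+1024\pi b\le b^2$ children. Each level takes at most $b^2$ batches, which gives the bound on the number of periods.

Finally, let $j$ belong to a cell of level $\ell$ with center $z$. The choice of $z$ gives $\sigma_j\le4\sigma_z$. If $y_z=0$, take $\alpha=0$. Otherwise choose $\alpha$ so that $y_j-\alpha y_z$ vanishes in a coordinate where $|y_z|$ is largest. Then $|\alpha|\le4$, and the other coordinate has absolute value $\Delta(j,z)/\sigma_z\le\delta_\ell$. In both cases, for every $t$,

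$$\Big|r_t(j)-\alpha r_t(z)-\sum_{a\le d-2}(\xi_{ja}-\alpha\xi_{za})r_t(f_a)\Big|\le\delta_\ell.$$

The coefficients have absolute value at most $40\le T^d$. This fit is feasible and has loss zero. ∎

**Lemma 4.** $\mathbb E\,n_{\rm bad}=\tilde O(L/\gamma)$.

*Proof.* Work on $\mathcal E$, and fix a stage. At the start of each of its rounds, every feature has loss at most $2D\Gamma$. This follows from the stopping rule in a search period, and from Lemma 3 in the final stage.

Suppose the chart is inaccurate in round $t$. Taking $\phi=r_t(C_u)$ in the definition of accuracy yields a vector $w$ of the form (5) with

$$|\langle w,\theta_t\rangle|>\kappa,\qquad \sum_{s<t}\psi(\langle w,\theta_s\rangle)\le P:=\frac{3D\Gamma\Pi}{\gamma}.$$

The sum is over the current stage, and its bound follows from (6).

We place the inaccurate rounds into $\lfloor P\rfloor+1$ piles. Associate with each pile the matrix

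$$\Sigma=\frac{I_d}{dW^2}+\sum_{s\in\text{pile}}\theta_s\theta_s^\top.$$

We show by induction that each round can be placed so that it at least doubles its pile's determinant. The total growth factor of a determinant is at most $(1+ndW^2)^d\le2^D$, so such piles have at most $D$ elements.

In round $t$, some pile has $\sum_s\psi(\langle w,\theta_s\rangle)<1$. Every element of that pile satisfies $|\langle w,\theta_s\rangle|<2$. Thus $w^\top\Sigma w\le1+4D=\kappa^2$. By Cauchy–Schwarz, $\theta_t^\top\Sigma^{-1}\theta_t>1$. Adding $t$ to this pile at least doubles its determinant, as required.

Each stage therefore has at most $D(P+1)=\tilde O(L/\gamma)$ inaccurate rounds. By Lemma 3 there are $\tilde O(1)$ stages. The complement of $\mathcal E$ contributes at most one to the expectation. ∎

### 3.2 Bounding Row Regret

Let $\mathbb E_t$ denote expectation given the past and $(i_t,r_t)$. Let $\mathbb E_{t,\ell,j}$ also condition on a test of the level-$\ell$ group containing $j$.

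**Lemma 5.** *In every round, $m\le p_t$, and*

$$\sum_{\ell=1}^H\mathbb E_{t,\ell,j}X(j)=r_t(j)\qquad\text{for all }j.$$

*Moreover, $|X(j)|\le2d^2$. If the chart is accurate, a test of level $\ell$ has $|X(j)|\le M_\ell$.*

*Proof.* Peeling a cell $u$ of level $\ell$ in pass $k$ removes mass at least $\epsilon\mu_\ell(u)\Pr_{B\sim\nu_{k,u}}(j\in B)/d$ from item $j$. This mass is at most $p(j)$, and $p^k(u)\le\mu_\ell(u)$. Hence

$$p^k(u)\Pr_{B\sim\nu_{k,u}}(j\in B)\le \frac{dp(j)}{\epsilon}.$$

Condition on a test and its level. By (1), it selects pass $k$ and cell $u$ with probability at most $2Gp^k(u)$. The same bound holds for the parent cell. Only one cell at each level contains $j$. Summing over the $G$ passes and the two spanners gives

$$m(j)\le\zeta\cdot\frac{4G^2d\,p(j)}{\epsilon}=p(j).$$

Averaging (2) over $a$ gives $h_B(j)-h_{B'}(j)$. For a fixed $j$, the law of $B'$ at level $\ell$ equals the law of $B$ at level $\ell-1$. The expectations therefore telescope. The interpolant is zero at the root and equals $r_t(j)$ at the singleton $\{j\}$, which proves the identity.

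For the last claims, write $E(a)=r_t(a)-h_{B'}(a)$. Then

$$X(j)=|B|\alpha_a^B(j)E(a)-\sum_{a'\in B}\alpha_{a'}^B(j)E(a')+\big(h_B(j)-r_t(j)\big)+E(j).$$

So $|X(j)|$ is at most $2d$ times the largest interpolation error in this expression. Every interpolation error is at most $d$. For an accurate chart it is at most $d\kappa\delta_{\ell-1}$, because a spanner reproduces linear functions exactly with at most $d-1$ coefficients in $[-1,1]$. ∎

Define

$$v_t(j)=\sum_{\ell=1}^H\mathbb E_{t,\ell,j}\big[M_\ell-\bar X(j)\big],\qquad e_t(j)=\mathbb E_t\hat e_t(j).$$

Lemma 5 gives

$$v_t(j)+e_t(j)=\sum_{\ell=1}^H M_\ell-r_t(j).\tag{9}$$

**Lemma 6.** *There is a deterministic $\mathcal V=\tilde O(1)$ such that, in every round,*

$$\mathbb E_t\langle p_t,\hat v_t^2\rangle\le\mathcal V,\qquad \langle p_t,v_t-\mathbb E_t\hat v_t\rangle\le\eta\mathcal V,\qquad \mathbb E_te^{\eta\hat v_t(j)}\le e^{\eta v_t(j)}.$$

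*Also, $|\hat e_t(j)|\le\omega/p_t(j)$ and $\mathbb E_t|\hat e_t(j)|\le\omega$. If the chart is accurate, then $\hat e_t=0$.*

*Proof.* There are at most $Gb^{2\ell}$ groups of level $\ell$. Each has $p(S)/Q(S)\le2H/\zeta$. Since $b^{2\ell}M_\ell^2=4b^2d^4\kappa^2$,

$$\sum_{\ell=1}^H\sum_S\frac{4M_\ell^2\,p(S)}{Q(S)}\le\frac{32GH^2b^2d^4\kappa^2}{\zeta}=:\mathcal V.$$

Put $z=M_\ell-\bar X(j)\in[0,2M_\ell]$ and $Q=Q(S)$. Level $\ell$ contributes at most $4M_\ell^2/Q$ to $\mathbb E_t\hat v_t(j)^2$. It contributes at most $4\eta M_\ell^2/Q$ to $v_t(j)-\mathbb E_t\hat v_t(j)$. This proves the first two bounds.

The inequality $e^x-1\le x/(1-x)$ on $[0,1)$ gives

$$\exp\Big(\frac{\eta z}{Q+2\eta M_\ell}\Big)-1\le\frac{\eta z}{Q}.$$

At most one group is tested, so $\mathbb E_te^{\eta\hat v_t(j)}\le1+\eta v_t(j)$.

The claims about $\hat e_t$ follow from Lemma 5, using $|\bar X-X|\le2d^2$ and $Q(S)\ge\zeta p_t(j)/(2H)$ for $j\in S$. ∎

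**Lemma 7.** *The row regret satisfies*

$$R_r(n)=\begin{cases}\tilde O\big(K/\eta+\eta n+\mathbb E\,n_{\rm bad}\big)&\text{if }\chi=0,\\[2pt] \tilde O\big(K/\eta+\eta n+KL\tau+(\eta L+1/\tau)\,\mathbb E\,n_{\rm bad}\big)&\text{if }\chi=1.\end{cases}$$

*Proof.* **Step 1: the update.** For every $q\in\Omega$, the optimality condition for (3) gives

$$\langle p_t-q,\hat g_t-o_t\rangle\le\mathcal D(q,p_t)-\mathcal D(q,p^+)+\big[\langle p_t-p^+,\hat g_t-o_t\rangle-\mathcal D(p^+,p_t)\big].$$

We bound the bracket one coordinate at a time. Put $x=p^+(j)/p_t(j)$.

- If $x\le2$, the entropy part of the divergence is at least $p_t(j)(x-1)^2/(4\eta)$. The coordinate then contributes at most $\eta p_t(j)\hat g_t(j)^2+p_t(j)o_t(j)$.
- If $x>2$, the barrier part is $8\chi\beta(x-1-\ln x)\ge2\chi\beta(x-1)$. Since $\hat v_t\ge0$, we have $p_t(j)(o_t(j)-\hat g_t(j))\le\chi(\beta+\omega)\le2\chi\beta$. The coordinate then contributes at most zero.

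Fix a user $i$. Write $\sum^i$ for a sum over its visits, and let $\rho_i$ take its final value. The initial divergence is at most $(\ln L)/\eta+8\chi\beta L\ln n$. The definition of $o_t$ and the inequality $1-1/x\le\ln x$ give

$$\sum\nolimits^io_t(j)=\chi\beta\rho_i(j),\qquad \sum\nolimits^ip_t(j)o_t(j)\le\chi\beta(1+\ln(nL)).$$

Thus, on every sample path,

$$\sum\nolimits^i\langle p_t-q_i,\hat g_t\rangle\le\frac{\ln L}\eta+\eta\sum\nolimits^i\langle p_t,\hat g_t^2\rangle+\chi\,\tilde O(L\tau)-\chi\beta\langle q_i,\rho_i\rangle.\tag{10}$$

By Lemma 6,

$$\mathbb E\sum_t\langle p_t,\hat g_t^2\rangle\le2\mathcal Vn+2\chi\omega^2L\,\mathbb E\,n_{\rm bad}.\tag{11}$$

**Step 2: estimation error at the comparator.** The vector $q_i$ is chosen in hindsight, so we need bounds that are uniform over items. By Lemma 6, $\exp(\eta\sum^i(\hat v_t(j)-v_t(j)))$ has expectation at most one. Jensen's inequality gives

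$$\mathbb E\max_j\sum\nolimits^i\big(\hat v_t(j)-v_t(j)\big)\le\frac{\ln L}\eta.\tag{12}$$

Next fix $j$ and $\rho\in\{1,2,4,\dots,2^G\}$, and consider the visits with $1/p_t(j)\le\rho$. On these visits, $|\hat e_t(j)|\le\omega\rho$ and $\mathbb E_t\hat e_t(j)^2\le\omega^2\rho$. Also, $\hat e_t$ vanishes in accurate rounds.

Apply $e^x\le1+x+x^2$ to $x=\hat e_t(j)/(\omega\rho\tau)\in[-1,1]$, and use Markov's inequality. Except with probability $e^{-D}$, the sum of $\hat e_t(j)-e_t(j)$ over these visits is at most

$$\frac{\omega\,n_{\rm bad}(i)}\tau+\omega\tau D\rho,$$

where $n_{\rm bad}(i)$ counts the inaccurate visits of user $i$.

Take a union bound over $i,j,\rho$. For each user who appears, choose $\rho\in[\rho_i(j),2\rho_i(j)]$. Except with probability $n^3e^{-D}\le n^{-7}$, all $i$ and $j$ satisfy

$$\sum\nolimits^i\big(\hat e_t(j)-e_t(j)\big)\le\frac{\omega\,n_{\rm bad}(i)}\tau+\beta\rho_i(j).\tag{13}$$

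Each summand has absolute value at most $2\omega nL$. The exceptional event therefore contributes at most $\omega$ in expectation, summed over all users.

**Step 3: combining the bounds.** By (9),

$$\begin{aligned}
\langle q_i-p_t,r_t\rangle={}&\langle p_t-q_i,\hat g_t\rangle+\langle p_t,v_t+\chi e_t-\hat g_t\rangle+\langle q_i,\hat v_t-v_t\rangle\\
&+\chi\langle q_i,\hat e_t-e_t\rangle+(1-\chi)\langle p_t-q_i,e_t\rangle.
\end{aligned}$$

Sum over all visits of all users and take expectations.

- The first term is controlled by (10) and (11).
- The second contributes at most $\eta\mathcal Vn$, by Lemma 6.
- The third contributes at most $K(\ln L)/\eta$, by (12).
- The fourth is controlled by (13). Its term $\chi\beta\langle q_i,\rho_i\rangle$ cancels the last term of (10).
- The fifth contributes at most $2(1-\chi)\omega\,\mathbb E\,n_{\rm bad}$, by Lemma 6.

Adding these contributions proves both cases. ∎

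*Proof of Theorem 1.* Combine (4) with Lemmas 4 and 7, and recall that $\eta=\sqrt{K/n}$.

If $\chi=0$, both $\gamma n$ and $\mathbb E\,n_{\rm bad}$ are $\tilde O(\sqrt{Ln})$. Hence $R(n)=\tilde O(\sqrt{Kn}+\sqrt{Ln})$. This tuning is used only when $\sqrt{Ln}\le\sqrt{Kn}$ or $\sqrt{Ln}\le L^2$, so the claimed bound holds.

If $\chi=1$, then $\gamma n=L^2\le\sqrt{Ln}$ and $\mathbb E\,n_{\rm bad}=\tilde O(n/L)$. Moreover,

$$KL\tau=\eta L\cdot\frac nL=\frac1\tau\cdot\frac nL=\sqrt{Kn}.$$

Hence $R(n)=\tilde O(\sqrt{Kn}+L^2)$. ∎

## 4 Conclusions and Future Direction

With $d$ exact observations per round, rank $d$ is enough for users to share the cost of exploration, even against an adaptive adversary. For fixed $d$, Appendix A shows that Theorem 1 is optimal up to logarithms, except possibly when $L>K$ and $K^2L<n<L^4/K$. Replacing $L^2$ by $KL$ would close this gap.

We have not optimized the powers of $d$ and $\log n$, and we make no claim of computational efficiency. Our method relies on exact feedback. With Bernoulli noise, the usual $\sqrt{Ln}$ lower bound (Auer et al., 2002) already applies to one user with fixed mean rewards, so our long-horizon rate is impossible. We leave open whether $\sqrt{(K+L)n}$ is attainable with noisy feedback under Assumption 1.

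## References

Agarwal, A., Dekel, O., and Xiao, L. (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*.

Anonymous. Stochastic low-rank latent bandits. Manuscript.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1).

Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

Baby, D. and Pal, S. (2024). Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843.

Bubeck, S., Cohen, M. B., and Li, Y. (2018). Sparsity, variance and curvature in multi-armed bandits. In *ALT*.

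Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*.

Foster, D. J., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. In *NeurIPS*.

Hazan, E., Koren, T., Livni, R., and Mansour, Y. (2016). Online learning with low rank experts. In *COLT*.

Jain, P. and Pal, S. (2022). Online low rank matrix completion. arXiv:2209.03997.

Khodak, M., Osadchiy, I., Harris, K., Balcan, M.-F., Levy, K. Y., Meir, R., and Wu, Z. S. (2023). Meta-learning adversarial bandit algorithms. arXiv:2307.02295.

Kveton, B., Szepesvári, C., Rao, A., Wen, Z., Abbasi-Yadkori, Y., and Muthukrishnan, S. (2017). Stochastic low-rank bandits. arXiv:1712.04644.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. (2023). Context-lumpable stochastic bandits. In *NeurIPS*.

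Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

Maillard, O.-A. and Mannor, S. (2014). Latent bandits. In *ICML*.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*.

Zimmert, J. and Lattimore, T. (2022). Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In *COLT*.

## A Lower Bound Discussion

The following bound holds in the source's more restrictive model, with exact feedback.

**Theorem 2.** *There is an absolute constant $c'>0$ with the following property. If $2\le d\le L$ and $n\ge K+L$, then for every learner some sequence, fixed in advance and satisfying the hott topics assumption, has*

$$R(n)\ge c'\Big(\sqrt{Kn}+\min\{\sqrt{Ln},\,KL\}\Big).$$

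*Proof.* It suffices to prove each term separately. In every instance below, at most two items ever have nonzero rewards, so the hott topics assumption holds. Leftover rounds have zero rewards.

For the first term, give each user $s=\lfloor n/K\rfloor$ rounds. Draw the rewards of items $1$ and $2$ in advance as independent fair bits. The learner earns at most $d/2$ per round in expectation. Each user's better item has expected total reward $s/2+\Omega(\sqrt s)$. The expected regret is $\Omega(d\sqrt{Kn})$, so some fixed sequence attains this bound.

For the second term, let $k=\min\{K,\lceil\sqrt{n/L}\,\rceil\}$. Let $k$ users arrive one after another, each for $s=\lfloor n/k\rfloor\ge\sqrt{Ln}/4$ rounds. In the null instance, item $1$ has reward $1/2$ and all other items have reward zero. Let $Y_i$ count the positions that the learner fills with other items for user $i$.

If $\mathbb EY_i\ge(L-1)/2$ for every $i$, the regret on the null instance is at least

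$$\frac{k(L-1)}4\ge\frac{\min\{KL,\sqrt{Ln}\}}8.$$

Otherwise, there are a user $i$ and an item $j\ne1$ such that $j$ is shown to $i$ with probability less than $1/2$. Change the reward of $j$ to one during this user's $s$ rounds. The two instances give identical observations until $j$ is shown to $i$. With probability greater than $1/2$ this never happens, and the regret is then at least $ds/2$. The regret is nonnegative on every path, so its expectation is at least $ds/4\ge\sqrt{Ln}/8$. ∎
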